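# Sampling Convex Difference MRFs by Tree Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a Markov random field whose energy is a sum of convex functions of single variables and of differences of two variables. These functions may be nonsmooth or may be hard constraints. We give a sampler that draws velocities from a Gaussian field on a spanning tree and corrects them one edge at a time. Suppose there are $n$ variables and $m$ terms, of which $p$ are not hard constraints. The sampler reaches inverse-polynomial total variation error in expected time $\tilde O(m\sqrt n+p\sqrt m)$, which is $\tilde O(m^{3/2})$ on every graph. It needs a strictly feasible point and polynomial bounds on the slopes, the range and the inverse feasibility margin. It needs no warm start, smoothness or strong convexity. Time is counted in exact real operations and evaluations of the potentials.

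In the same model of computation, the linear extensions of an $n$-element partial order given by $r$ relations can be approximately sampled in expected time $\tilde O((n+r)\sqrt n)$. They can be counted to relative error $\varepsilon$ in expected time $\tilde O((n+r)n/\varepsilon^2)$. The best earlier bounds we know for general partial orders are $\tilde O(n^3)$ and $\tilde O(n^5/\varepsilon^2)$.

## 1 Introduction and Background

Many Markov random fields (MRFs) penalize differences between neighboring variables. Quadratic penalties give Gaussian MRFs (GMRFs) such as the thin-membrane model. Other convex penalties give total variation and Huber models, which preserve discontinuities. Hard constraints give random Lipschitz functions and order-constrained fields. This paper gives one sampler for all of them.

Liu, Kosut and Willsky [1] sample a GMRF by repeatedly sampling a tractable subgraph, such as a spanning tree, and correcting for the missing edges. Their correction relies on those edges being Gaussian. GMRFs with diagonally dominant information matrices can now be sampled in nearly linear time [2].

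Less is known for general convex edges. The fastest gradient methods assume smoothness and good conditioning [3]. Composite samplers [4] need an oracle that samples the nonsmooth part times a Gaussian, which here is another instance of the same problem. General log-concave samplers [5, 6] evaluate the whole energy polynomially many times in $n$. For polytopes, Riemannian Hamiltonian Monte Carlo takes $\tilde O(mn^{2/3})$ or $\tilde O(m^{1/3}n^{4/3})$ steps [7, 8], each involving all the constraints. We know of no earlier subquadratic bound for our class, even when $m=O(n)$. For linear extensions, a much-studied special case, the standard bounds are $O(n^3\log n)$ for sampling [9, 10] and $\tilde O(n^5/\varepsilon^2)$ for counting [11].

We introduce the *tree correction algorithm*, which takes time $\tilde O(n^{3/2})$ on sparse graphs under the assumptions of Section 2. The field moves with a velocity drawn from a tree-structured GMRF. Each edge occasionally corrects this velocity along its path in the tree, at polylogarithmic cost. To make a good tree available, we spread a fraction $\alpha$ of each potential's curvature over all length scales. As $\alpha$ is annealed away, the cost of a stage grows like $\alpha^{-1/2}$, while the number of stages per halving of $\alpha$ shrinks like $\alpha^{1/2}$. The two effects cancel.

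Several ingredients come from earlier work. One auxiliary variable per factor is the device of Edwards and Sokal [12]. Reflecting trajectories are used for truncated Gaussians in [13] and inside an epigraph in [6]. Their accelerated convergence, and the test function in Lemma 2, come from [14, 15]. Path updates on a low-stretch tree are the basis of the Laplacian solver of [16]. Annealing with a barrier appears in [7, 17]. What is new here is the curvature spreading, the tree covariance bound it yields, and the resulting running time.

## 2 Sampling by Tree Correction

Consider a multigraph on the nodes $0,1,\dots,n$ with $m$ edges, and fix $x_0=0$. For $e=(u,v)$ write $s_e=x_u-x_v=b_e^Tx$. Node potentials are edges to node $0$. There are $p$ *soft* edges, and the others are *hard*. The target is

$$\pi(x)=\frac1Z\exp\Big\{-\sum_{e\text{ soft}}\varphi_e(s_e)\Big\}\mathbf 1_{\mathcal P}(x),\qquad \mathcal P=\{x:\ s_e\le w_e\text{ for all hard }e\}.\tag{1}$$

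For a given $N\ge m$ we assume the following.

- **(A1)** Each $\varphi_e:\mathbb R\to\mathbb R$ is convex and $N$-Lipschitz.
- **(A2)** The hard edges include an upper and a lower bound on each $x_i$, of absolute value at most $N$.
- **(A3)** Every $w_e\ge1/N$. That is, a known strictly feasible point has been translated to the origin.

Only the values of $\varphi_e$ on the range of $s_e$ matter. So (A1) covers every convex potential with polynomially bounded slope on that range, including quadratics.

We charge unit cost for an evaluation of $\varphi_e$, a uniform or Gaussian random number, and an exact real operation.¹ We take $N$ larger than an absolute constant and put $\Lambda=\lceil\log^2N\rceil$. The symbol $\tilde O$ hides powers of $\log N$, and $\lesssim$ hides absolute constants. A quantity is *negligible* if it is $e^{-\Omega(\Lambda)}$.

¹ *The operations are arithmetic, comparison, exp, log, and real roots of polynomials of degree at most four.*

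For a convex function $f$, let $f'$ be its right derivative and $f''$ its second derivative as a measure. Put

$$\Delta_f(s,r)=f(s+r)+f(s-r)-2f(s)=\int(r-|y-s|)_+\,f''(dy).$$

This is convex in $r\ge 0$ and vanishes at $r=0$. For strongly convex $f$, define the *flatness radius* $\rho_f(s)$ by $\Delta_f(s,\rho_f(s))=1$. The integral formula shows that $\rho_f$ is 1-Lipschitz. If $f''$ changes by at most a constant factor, so does $\rho_f$.

The algorithm runs on intermediate densities $\pi_F\propto e^{-F}$ on $\mathbb R^n$, where $F=\sum_ef_e(s_e)$. Write $\rho_e=\rho_{f_e}$. A *center* for $e$ is any $s_e^\circ$ between the lower and upper quartiles of $s_e$ under $\pi_F$. Given centers, put

$$c_e=f_e'(s_e^\circ),\qquad \tilde f_e(s)=f_e(s)-f_e(s_e^\circ)-c_e(s-s_e^\circ)\ge0 .$$

For $N^{-O(1)}\le\alpha\le1/2$, call $F$ an *$\alpha$-model* if the following hold.

- **(M1)** Each $f_e$ is convex and piecewise quadratic with $N^{O(1)}$ pieces. Its second derivative on each piece lies in $[N^{-O(1)},N^{O(1)}]$, and $|f_e'(s)|\le N^{O(1)}(1+|s|)$. The quadratic at a given point is computable in time $\tilde O(1)$. Also $\pi_F(\|x\|_\infty\ge r)\le e^{-r}$ for $r\ge2N$.
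- **(M2)** $f_e''(ds)\ge\dfrac{\alpha\,ds}{\Lambda\,\rho_e(s)^2}$ for every edge.
- **(M3)** $\mathbb E[\rho_e(s_e)^2\tilde f_e'(s_e)^2]\lesssim\alpha$ for every hard edge and every center.

Let $h_e$ be within a factor of two of $\rho_e(s_e^\circ)$, found by bisection. Let $L=\sum_eb_eb_e^T/h_e^2$. Section 4 selects a reweighted spanning tree whose grounded Laplacian $L_{\mathcal T}$ satisfies

$$L_{\mathcal T}\preceq L,\qquad \sum_e\frac{b_e^TL_{\mathcal T}^{-1}b_e}{h_e^2}=\tilde O(n).\tag{2}$$

Put $\Gamma=(\alpha L_{\mathcal T})^{-1}$. Put $z_e=1/\alpha$ on soft edges and $z_e=1$ on hard edges.

Give each edge a height $t_e$ and a *clearance* $\gamma_e=t_e-\tilde f_e(s_e)$. Consider the log-concave density

$$\hat\pi(x,t)\propto\exp\Big\{-\sum_e(t_e+c_es_e)\Big\}\quad\text{on}\quad\Omega=\{(x,t):\gamma_e\ge0\text{ for all }e\}.\tag{3}$$

Under $\hat\pi$, the vector $x$ has law $\pi_F$. The clearances are independent unit exponentials, independent of $x$.

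---

**Algorithm 1** Sampling by Tree Correction

**Input:** an $\alpha$-model $F$, centers, and a starting point $x$.
**Output:** an approximate sample from $\pi_F$.

1. Compute $h_e$, $c_e$ and a tree satisfying (2).
2. Repeat $\Lambda^4$ times, skipping each repetition with probability $1/2$:
   - (a) Draw independent unit exponentials $\gamma_e$ and set $t_e=\tilde f_e(s_e)+\gamma_e$.
   - (b) Draw $\dot x$ from the tree-structured GMRF $\mathcal N(0,\Gamma)$. Draw each $\dot t_e$ from $\mathcal N(0,z_e)$.
   - (c) For a unit exponential time, move with accelerations $\ddot x=-\Gamma\sum_ec_eb_e$ and $\ddot t_e=-z_e$. Whenever a clearance $\gamma_e$ reaches zero, apply the correction
   $$\dot x\leftarrow\dot x+\lambda\tilde f_e'(s_e)\Gamma b_e,\qquad \dot t_e\leftarrow\dot t_e-\lambda z_e,\qquad \lambda=\frac{2\dot\gamma_e}{z_e+\tilde f_e'(s_e)^2\,b_e^T\Gamma b_e}.$$

---

In coordinates where the velocity is a standard Gaussian, the correction is specular reflection at $\partial\Omega$. As usual for billiards [18], the motion is defined for almost every initial state and meets only smooth points of the boundary. It preserves the product of $\hat\pi$ and the velocity law, and negating the velocity reverses it. Each repetition is therefore reversible with respect to $\pi_F$.

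## 3 Theoretical Results

**Theorem 1.** *Under (A1)–(A3), a sample within total variation distance $1/N$ of (1) can be drawn in expected time*
$$\tilde O\big(m\sqrt n+p\sqrt m\big).$$
*For $1/N\le\varepsilon<1$, the constant $Z$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in expected time $\tilde O\big((mn+p\sqrt{mn})/\varepsilon^2\big)$.*

Since $N$ can be enlarged, the sampling time is polylogarithmic in the inverse error.

**Corollary 1.** *Let a partial order on $n$ elements be generated by $r$ given relations. With exact real operations, a linear extension within total variation distance $\varepsilon$ of uniform can be drawn in expected time $\tilde O((n+r)\sqrt n)$. The number of extensions can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in expected time $\tilde O((n+r)n/\varepsilon^2)$. Here $\tilde O$ hides powers of $\log(n/\varepsilon)$.*

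*Proof.* Take $p=0$, with the constraints $0\le x_i\le1$ and $x_u\le x_v$ for each relation. A topological sort gives a point with all slacks at least $1/(n+1)$. The polytope is a union of simplices of volume $1/n!$, one for each linear extension [19]. Sort a sample to get an extension, and multiply $Z$ by $n!$ to get the count. ∎

Theorem 1 is proved in Section 5 from the following guarantee for one stage.

**Proposition 1.** *Let $F$ be an $\alpha$-model with given centers. Suppose the starting point has density $O(1)$ with respect to $\pi_F$. Then the output of Algorithm 1 is within negligible total variation distance of $\pi_F$. Outside an event of negligible probability the algorithm can be simulated exactly, and the time spent outside that event has expectation*
$$\tilde O\Big(m+\frac{\sqrt{mn}+p}{\sqrt\alpha}\Big).$$

We use three known inequalities for a log-concave density proportional to $e^{-F}$ on $\mathbb R^d$.

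- If $\nabla^2F\succeq H(x)\succ0$, then $\operatorname{Var}q\le\mathbb E[\nabla q^TH^{-1}\nabla q]$ (Brascamp and Lieb [20]).
- The Poincaré constant is $O(\log (d+1))$ times the operator norm of the covariance (Klartag [21]).
- $\operatorname{Var}F\le d$ (see [22]).

For $H=\sum_e\kappa_eb_eb_e^T$ and $y=\sum_ej_eb_e$, Cauchy–Schwarz gives $y^TH^{-1}y\le\sum_ej_e^2/\kappa_e$. So (M2) and the first inequality, applied after mollification, give

$$\operatorname{Var}\sum_eq_e(s_e)\le\frac\Lambda\alpha\sum_e\mathbb E\big[\rho_e(s_e)^2q_e'(s_e)^2\big]\tag{4}$$

for continuous piecewise quadratic functions $q_e$.

**Lemma 1.** *Fix an edge and a center, drop the subscript $e$, and let $h=\rho(s^\circ)$. Under $\pi_F$:*

1. $\mathbb E\rho(s)^2\lesssim h^2$;
2. $\mathbb E\big[\rho(s)^4\tilde f'(s)^4\big]\lesssim1$;
3. $\mathbb E\min\{1,(\tilde f(s+a)-\tilde f(s))_+\}\lesssim|a|/h$ *for all real $a$.*

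*Proof.* Let $\psi=e^{-V}$ be the density of $s$, and let $\sigma$ be its standard deviation. By Prékopa's theorem, $V-f$ is convex. Since $s^\circ$ lies between the quartiles, standard one-dimensional estimates [23] give, for absolute constants $c,C>0$,

$$\psi(s)\le\frac C\sigma e^{-c|s-s^\circ|/\sigma}\ \text{ for all }s,\qquad \psi(s)\ge\frac c\sigma\ \text{ for }|s-s^\circ|\le c\sigma .$$

Hence $\Delta_f(s^\circ,c\sigma)\le\Delta_V(s^\circ,c\sigma)\lesssim1$, so $\sigma\lesssim h$. Since $\rho$ is 1-Lipschitz, part 1 follows.

These estimates also give $|V'(s^\circ)|\lesssim1/\sigma$. Convexity of $V-f$ then yields $\psi(s)\lesssim\sigma^{-1}\exp\{-\tilde f(s)+C|s-s^\circ|/\sigma\}$. A weighted geometric mean of the two upper bounds gives, with a smaller $c$,

$$\psi(s)\lesssim\sigma^{-1}\exp\{-c\tilde f(s)-c|s-s^\circ|/\sigma\}.\tag{5}$$

In particular $\mathbb E\tilde f(s)^4\lesssim1$. Moving a distance $\rho(s)$ downhill from $s$ lowers $\tilde f$ by at least $\rho(s)|\tilde f'(s)|-1$. Since $\tilde f\ge0$, we get $\rho|\tilde f'|\le1+\tilde f$. This proves part 2.

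For part 3 we may assume $|a|\le h/4$. Within distance $h$ of $s^\circ$ we have $0\le\tilde f\le1$. So $|\tilde f'|\le2/h$ within distance $h/2$, which handles $|s-s^\circ|\le h/4$. Elsewhere (5) gives $\psi\lesssim h^{-1}e^{-c\tilde f}$. The remaining contribution is therefore at most a constant times

$$\frac1h\int\big(e^{-c\tilde f(s)}-e^{-c\tilde f(s+a)}\big)_+ds\le\frac{|a|}h,$$

because $e^{-c\tilde f}$ is unimodal with values in $[0,1]$. ∎

**Lemma 2.** *Suppose $\operatorname{Cov}(\hat\pi)\preceq K\,(\Gamma\oplus\operatorname{diag}z)$ with $K\ge1$. Let $Y_\tau$ be the position of the stationary motion, and let $S$ be an independent unit exponential. Then, for all $q\in L^2(\hat\pi)$,*
$$\operatorname{Var}q(Y_0)\lesssim K\log N\;\mathbb E\big(q(Y_0)-q(Y_S)\big)^2.$$

*Proof.* Change coordinates so that the velocity $v$ is a standard Gaussian. The density is then proportional to $e^{-a^Ty}$, and the acceleration is $-a$. It suffices to treat bounded smooth $q$ of mean zero.

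First suppose that the domain is bounded, smooth and convex, with Poincaré constant $C_P$. Solve $\operatorname{tr}\nabla^2u-a^T\nabla u=-q$ with Neumann boundary condition. The weighted Reilly formula [24] and convexity give $\mathbb E\|\nabla^2u\|_F^2\le\mathbb Eq^2$. Also $\mathbb E|\nabla u|^2\le C_P\,\mathbb Eq^2$.

Let $W=v^T\nabla u(y)$. The Neumann condition makes $W$ continuous through reflections. Between them, $\dot W=v^T\nabla^2u\,v-a^T\nabla u$. Gaussian moments give

$$\mathbb E[\dot W-W\mid y]=-q(y),$$
$$\mathbb E(\dot W-W)^2=\mathbb Eq^2+2\,\mathbb E\|\nabla^2u\|_F^2+\mathbb E|\nabla u|^2\le(3+C_P)\,\mathbb Eq^2.$$

Integration by parts against $e^{-\tau}d\tau$ gives $\mathbb E[q(Y_0)(\dot W_S-W_S)]=-\mathbb E[q(Y_0)W_0]=0$. Therefore

$$\mathbb Eq^2=\mathbb E\big[(q(Y_0)-q(Y_S))(\dot W_S-W_S)\big].$$

By Cauchy–Schwarz, $\mathbb Eq^2\le(3+C_P)\,\mathbb E(q(Y_0)-q(Y_S))^2$. Klartag's bound controls $C_P$ by the covariance.

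Now exhaust $\Omega$ by bounded smooth convex subdomains whose boundaries eventually agree with $\partial\Omega$ near any compact set of smooth boundary points. To build them, mollify each $f_e''$ near its breakpoints. Then take a regularized maximum of the constraints and the constraint of a large ball. Almost every trajectory up to time $S$ is eventually the same as in $\Omega$, and the covariances converge. So the inequality passes to the limit. ∎

*Proof of Proposition 1.*

**Convergence.** Fix $y\in\mathbb R^n$ and $\theta\in\mathbb R^m$. Put $j_e=b_e^TL^{-1}y/h_e^2$, so that $y=\sum_ej_eb_e$ and $\sum_ej_e^2h_e^2=y^TL^{-1}y$. By (4), Lemma 1, (M3) and (2),

$$\operatorname{Var}_{\hat\pi}(y^Tx+\theta^Tt)=|\theta|^2+\operatorname{Var}\sum_e\big(j_es_e+\theta_e\tilde f_e(s_e)\big)\lesssim\Lambda\Big(y^T\Gamma y+\sum_ez_e\theta_e^2\Big).$$

By Lemma 2, one lazy repetition has spectral gap at least $\Lambda^{-2}$. So $\Lambda^4$ repetitions suffice.

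Every repetition starts with density $O(1)$ relative to stationarity. It remains to analyze the cost of one stationary repetition. Except with negligible probability, its duration is at most $\Lambda$.

**Data structure.** Store the position at time $\tau$ as $\xi+\tau\zeta+\tau^2\ddot x/2$, and store each height similarly. A correction at $e$ adds multiples of $L_{\mathcal T}^{-1}b_e$ to $\xi$ and $\zeta$. This amounts to sending current along the tree path of $e$. Reading $s_e$ or $\dot s_e$ amounts to reading a voltage across that path. Both take time $\tilde O(1)$ with the tree structure of [16].

**Finding the corrections.** Put $\delta=e^{-\Lambda}$ and define the speed limits

$$A_e=2\Lambda\sqrt{b_e^T\Gamma b_e},\qquad A_e'=2\Lambda\sqrt{z_e}.$$

Let $d_e$ be the largest $r$ for which the rectangle $[s_e\pm rA_e]\times[t_e\pm rA_e']$ lies in the epigraph of $\tilde f_e$. While the speed limits hold, $d_e$ is 1-Lipschitz in time, and $e$ needs no correction for time $d_e$.

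We inspect edges at multiples of $\delta$ using a priority queue, starting with all edges at time zero.

- If $d_e\ge\delta$, schedule the next inspection after the largest time of the form $2^i\delta\le d_e$.
- If $d_e<\delta$, use the current motion and the current quadratic piece to test whether $\gamma_e$ vanishes in the coming step. This is a quartic equation. Apply the correction if there is one, and inspect $e$ again after time $\delta$.

Each inspection takes time $\tilde O(1)$.

Call the true trajectory *good* if the following hold at each of the $O(\Lambda/\delta)$ grid times up to $\Lambda+\delta$:

1. $\|x\|_\infty\le2N$, and $|\dot s_e|\le A_e/2$ and $|\dot t_e|\le A_e'/2$ for all $e$.
2. At most one edge has $\gamma_e\le\delta^{3/4}$.
3. For such an edge, $|\dot\gamma_e|>\delta^{3/4}$, and $s_e$ is farther than $\delta^{3/4}$ from every breakpoint.

At a given time, condition 1 fails with probability at most $e^{-N}+4me^{-\Lambda^2/2}$. Conditions 2 and 3 fail with probability at most $N^{O(1)}\delta^{3/2}$. Indeed, the clearances are independent of each other, of $x$ and of the velocity. Given the position, $\dot\gamma_e$ is Gaussian with variance at least one. The density of $s_e$ is at most $\max_i\mathbb E|\partial_iF|=N^{O(1)}$. A union bound shows that the trajectory is good except with negligible probability.

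On a good trajectory all velocities, accelerations and slopes are $N^{O(1)}$, since corrections preserve kinetic energy. Also $N^{O(1)}\delta\ll\delta^{3/4}$. So in each step only the edge in condition 2 can need a correction, and it stays on one quadratic piece. It needs at most one correction, because a correction reverses $\dot\gamma_e$, which otherwise changes by only $N^{O(1)}\delta$. Every velocity is thus within $N^{O(1)}\delta$ of its value at a neighboring grid time. Hence the speed limits hold throughout, and the simulation is exact.

**Counting inspections.** During a wait of length $r$ we have $\max(\delta,d_e)\le3r$. So $e$ is inspected at most $1+3\int d\tau/\max(\delta,d_e)$ times. Since $\gamma_e$ is a unit exponential independent of $s_e$, part 3 of Lemma 1 gives

$$\Pr(d_e<r)\le rA_e'+\sum_\pm\mathbb E\min\{1,(\tilde f_e(s_e\pm rA_e)-\tilde f_e(s_e))_+\}\lesssim r\Big(A_e'+\frac{A_e}{h_e}\Big).$$

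Consequently

$$\mathbb E\frac1{\max(\delta,d_e)}=\int_\delta^\infty\frac{\Pr(d_e<r)}{r^2}\,dr\lesssim1+\Lambda\Big(A_e'+\frac{A_e}{h_e}\Big).$$

Finally, $\sum_eA_e'=\tilde O(m+p/\sqrt\alpha)$. By (2) and Cauchy–Schwarz, $\sum_eA_e/h_e=\tilde O(\sqrt{mn/\alpha})$. ∎

## 4 On Selecting Trees and Intermediate Models

**Trees.** Spectral sparsification [25] gives a reweighted subgraph with $\tilde O(n)$ edges whose Laplacian satisfies $L/2\preceq\tilde L\preceq L$. This takes time $\tilde O(m)$ and fails with negligible probability. In nearly linear time, that subgraph yields a spanning tree of polylogarithmic average stretch [26], where lengths are inverse weights. The total stretch equals $\operatorname{tr}(\tilde LL_{\mathcal T}^{-1})$, which is therefore $\tilde O(n)$. Since $L_{\mathcal T}\preceq\tilde L$, this proves (2).

**Spreading Curvature.** Let $R=N^{O(1)}$ be a power of two. Let $\varphi$ be convex and piecewise linear, with slopes at most $R/2$ in absolute value. Let $\kappa=O(\log N)$ be the number of powers of two in $[1/R,R]$.

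Consider each dyadic interval $I=(i\ell,(i+1)\ell]$ whose length $\ell$ is one of these powers and whose mass $\mu_I=\varphi''(I)$ is positive. Let $y_I$ be the barycenter of $\varphi''$ on $I$, and put

$$I^*=[y_I-3\ell,\ y_I+3\ell],\qquad a_I=\min(\mu_I,1/\ell).$$

Let $g_I$ be the function that vanishes outside $I^*$ and has

$$g_I''=a_I\Big(\frac{\mathbf 1_{I^*}}{6\ell}-\frac{\varphi''|_I}{\mu_I}\Big).$$

It exists because this measure has zero mass and zero first moment. For $\alpha\le1/2$ define

$$g=\frac1\kappa\sum_Ig_I,\qquad k=\frac1\kappa\sum_I\frac{a_I\mathbf 1_{I^*}}{6|I|},\qquad f(s)=\varphi(s)+\alpha g(s)+\frac{s^2}{2R^2}.\tag{6}$$

A point lies in at most seven intervals $I^*$ of each scale. So the quadratic piece of $f$ at a point is computable from $O(\log N)$ values and slopes of $\varphi$.

**Proposition 2.** *With $\Theta=\varphi''+\alpha k+R^{-2}$, we have*

$$f''\ge\tfrac12\varphi'',\qquad\tfrac12\Theta\le f''\le\Theta,\qquad|g|\le21,\qquad\rho_f|g'|\le56,\qquad f''\gtrsim\frac\alpha{\kappa\rho_f^2}.$$

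*Proof.* Since $a_I\le\mu_I$, we have $k-\varphi''\le g''\le k$. This gives the first two claims. Next, $|g_I'|\le a_I$, so $|g_I|\le3\ell a_I\le3$. This gives the third.

Fix $s$ and write $\rho=\rho_f(s)$. Suppose $s\in I^*$. If $\rho\le8\ell$, then $a_I\rho\le8$. Otherwise $I$ lies within $\rho/2$ of $s$, so $1=\Delta_f(s,\rho)\ge\rho\mu_I/4$ and $a_I\rho\le4$. This gives the fourth claim.

For the last claim put $r=50\rho$. If $r\ge R/2$, the term $R^{-2}$ suffices. Otherwise

$$\Delta_\varphi(s,r)\ge\Delta_f(s,r)-42-1\ge7,$$

so $\varphi''$ gives $(s-r,s+r)$ mass at least $7/r$. In particular $r\ge1/R$. Choose a scale $\ell\in[r,2r)$. At most three dyadic intervals of that length meet $(s-r,s+r)$, and one of them has $\mu_I\ge1/\ell$. For this interval $s\in I^*$, so $k(s)\ge1/(6\kappa\ell^2)$. ∎

**The Schedule.** Normalize $\varphi_e(0)=0$. Replace each $\varphi_e$ by its linear interpolant on a grid of mesh $\Theta(N^{-5})$ in $[-2N,2N]$, continued linearly outside. On $\mathcal P$ this changes the energy by $O(N^{-3})$, which is within both tolerances of Theorem 1. We may also assume $w_e\le2N$.

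Add a soft *anchor* edge from each node to node $0$, and include these edges in $m$ and $p$. This changes the claimed bounds only by constant factors.

Let $B\in[N^{10},2N^{10})$ be a power of two, and set $R=B^5$. Define

$$U^{\mathrm a}(x)=B^3\sum_{e\text{ hard}}(s_e-w_e)_++\sum_i|x_i|,\qquad U^{\mathrm b}(x)=B^3\sum_{e\text{ hard}}(s_e-w_e)_++\sum_{e}\varphi_e(s_e),$$

where the last sum is over the original soft edges. For $U\in\{U^{\mathrm a},U^{\mathrm b}\}$, let $F[\beta U,\alpha]$ be the result of applying (6) to every edge term of $\beta U$, including the zero terms. Let $\alpha_0=n/m\le1/2$. The schedule has three parts:

1. Follow $F[\beta U^{\mathrm a},\alpha_0]$, halving $\beta$ from $B$ down to $1/B$.
2. Follow $F[\beta U^{\mathrm b},\alpha_0]$, doubling $\beta$ from $1/B$ up to $1$.
3. Follow $F[U^{\mathrm b},\alpha]$, halving $\alpha$ from $\alpha_0$ until $\alpha\le1/(50m)$.

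Within each part, join consecutive energies $F_0,F_1$ by the segment $F_\theta=(1-\theta)F_0+\theta F_1$. There are $O(\log N)$ segments. Let $\pi_0$ be the product density formed from the anchor terms of the first energy. It can be sampled by coordinatewise rejection from a Laplace density.

Call two densities *adjacent* if their ratio lies in $[8/9,9/8]$ outside a set that is negligible under both.

**Proposition 3.** *Every point of a segment is an $\alpha$-model, where $\alpha$ is the value at the start of the segment. It gives $\mathcal P$ probability at least $1-N^{-10}$. There is an explicit sequence of consecutively adjacent densities $\pi_0,\pi_1,\dots,\pi_P$ that traverses the schedule. It uses $\tilde O(\sqrt n)$ points on each segment of parts 1 and 2, and $\tilde O(\sqrt{\alpha m})$ points on each segment of part 3.*

*Proof.*

**Curvature.** Doubling or halving $\beta$, or halving $\alpha$, changes $\Theta$ by a factor of at most two. So on each edge the curvature measures of $F_0$ and $F_1$ are within a factor of four. For $\theta\in[-1/8,9/8]$, the curvature measures and flatness radii of $F_\theta$ are therefore within constant factors of those of $F_0$. Since $\kappa\ll\Lambda$, Proposition 2 gives (M2) on this extended interval. It also gives $\rho_e|g_e'|\lesssim1$ for the functions $g_e$ of both endpoints.

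**Tails.** On the extended interval, write $F_\theta=\beta_\theta U+G_\theta+Q$. Here $Q=\sum_es_e^2/(2R^2)$, $|G_\theta|\lesssim m$, and $1/B\lesssim\beta_\theta\lesssim B$. If $\|x\|_\infty\ge2N$, some bound in (A2) is violated by at least $\|x\|_\infty/2$. Then $F_\theta(x)\ge B\|x\|_\infty-O(m)$. On the cube $\|x\|_\infty\le B^{-2}$ we have $F_\theta\lesssim m$. Comparing the two integrals gives the tail bound in (M1). The rest of (M1) holds by construction.

**Hard edges.** Let $\theta\in[0,1]$. By Proposition 2, the function

$$F^\flat=F_\theta-\tfrac12\beta_\theta B^3\sum_{e\text{ hard}}(s_e-w_e)_+$$

is convex. Hence $x^T\nabla F^\flat(x)\ge F^\flat(x)-F^\flat(0)\ge-O(m)-2\beta_\theta mN\|x\|_\infty$. Integration by parts gives $\mathbb E[x^T\nabla F_\theta]=n$. Using $w_e\ge1/N$, we obtain

$$\frac{\beta_\theta B^3}{2N}\sum_{e\text{ hard}}\Pr(s_e>w_e)\lesssim N+\beta_\theta N^3 .$$

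So the sum of these probabilities is at most $N^{-10}$.

In particular $s_e^\circ<w_e$. For $s<w_e$ the penalty contributes nothing to $\tilde f_e'(s)$. Since $\rho_e\lesssim R$,

$$\rho_e(s)|\tilde f_e'(s)|\lesssim\alpha+\alpha\frac{\rho_e(s)}{\rho_e(s_e^\circ)}+\frac{|s-s_e^\circ|}R .$$

By part 1 of Lemma 1 and the tail bound, the mean square of the right side is $O(\alpha^2+N^2/R^2)$. By part 2 and Cauchy–Schwarz, the event $s_e>w_e$ contributes $O(N^{-5})$. This proves (M3), which was not used in Lemma 1.

**Steps along a segment.** Put $D=F_1-F_0$. For the functions $g_e$ of either endpoint, (4) gives $\operatorname{Var}(\alpha\sum_eg_e)\lesssim\Lambda\alpha m$. In part 3 this bounds $\operatorname{Var}D$. In parts 1 and 2, $D$ is a linear combination, with bounded coefficients, of $F_\theta$, $Q$ and the two sums $\alpha\sum_eg_e$. Moreover $\operatorname{Var}F_\theta\le n$ and $\mathbb EQ^2\le1$. So $\operatorname{Var}D\le\mathcal V$ on the whole extended interval, for some $\mathcal V\ge1$ with

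$$\mathcal V=O(\Lambda n)\ \text{ in parts 1 and 2},\qquad \mathcal V=O(\Lambda\alpha m)\ \text{ in part 3}.$$

This variance is the second derivative in $\theta$ of $\log\int e^{-F_\theta}$. So for $\theta\in[0,1]$,

$$\mathbb E\exp\{\pm(D-\mathbb ED)/(8\sqrt{\mathcal V})\}\le2 .$$

Thus $|D-\mathbb ED|\le8\Lambda\sqrt{\mathcal V}$ except with negligible probability. For a step $\eta\le1/(100\Lambda\sqrt{\mathcal V})$ in either direction, the log density ratio is then at most $0.08+\mathcal V\eta^2/2<\log(9/8)$ in absolute value. Steps of this size give adjacency and the stated counts.

**The two junctions.** The first energy differs from that of $\pi_0$ by the non-anchor terms. Their sum is at least $-O(m)$ everywhere, and it is $O(m)$ on the cube $\|x\|_\infty\le N^2/B$. So both densities give the complement of this cube negligible mass. On the cube, a hard edge can have $s_e\in I^*$ only if $3|I|\ge1/(2N)$. Hence $|g_e'|\le42N$ there, and the non-anchor terms vary by $O(N^{-6})$.

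Between parts 1 and 2, the hard terms and $Q$ are identical. All other terms have slopes $O(N/B)$, so their sum varies by $O(N^{-7})$ on $\|x\|_\infty\le2N$. Both pairs are therefore adjacent. ∎

## 5 Proof of Theorem 1

**Sampling.** We maintain two independent groups of $\Lambda$ independent samples from the current density, starting with $\pi_0$. Suppose both groups are drawn from $\pi_{i-1}$. By adjacency, $\pi_{i-1}$ is within negligible distance of a law with density at most 2 relative to $\pi_i$. Also, $\pi_{i-1}$ and $\pi_i$ are within total variation distance $1/8$.

For each edge, take the median of $s_e$ in the second group. Except with negligible probability, it lies between the $0.4$ and $0.6$ quantiles under $\pi_{i-1}$. It is then a center for $\pi_i$.

Run Algorithm 1 with these centers on the first group. By Proposition 1, up to negligible error, the results are independent samples from $\pi_i$ and are independent of the second group. Now compute centers from the updated first group and update the second group. This restores the invariant at $\pi_i$.

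In parts 1 and 2 of the schedule, a stage costs $\tilde O(m+p\sqrt{m/n})$, and there are $\tilde O(\sqrt n)$ stages. In part 3, a segment costs

$$\tilde O\Big(\sqrt{\alpha m}\Big(m+\frac{\sqrt{mn}+p}{\sqrt\alpha}\Big)\Big)=\tilde O\big(m\sqrt n+p\sqrt m\big),$$

because $\alpha m\le n$. So the whole pass has the claimed cost, and $P=\tilde O(\sqrt n)$.

Let $F$ be the final energy. On $\mathcal P$ we have $|F-U^{\mathrm b}|\le1$, and $U^{\mathrm b}$ is the target energy. Accept a sample $x$ with probability

$$\mathbf 1_{\mathcal P}(x)\exp\{F(x)-U^{\mathrm b}(x)-1\}.\tag{7}$$

An accepted sample has the target law, and the mean of (7) is at least a positive constant. Return the first accepted sample of the first group. One exists except with negligible probability.

To control the time spent on exceptional events, stop after $N^{10}$ operations. There are only polynomially many exceptional events, each negligible, so they add a negligible amount to the expected time. By Markov's inequality, the cutoff is reached with probability $O(N^{-5})$. The total error is at most $1/N$.

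**Estimating $Z$.** Make one pass as above and store centers for every stage. Then send $K=\lceil CP/\varepsilon^2\rceil$ new independent particles through the stages, where $C$ is a large constant. This costs $\tilde O((mn+p\sqrt{mn})/\varepsilon^2)$, with the same cutoff.

Let $E_i$ and $Z_i$ be the energy and normalizing constant of $\pi_i$. Let $X_i$ be a particle after stage $i$. Estimate $Z_i/Z_{i-1}$ by the average of $\exp\{E_{i-1}(X_{i-1})-E_i(X_{i-1})\}$ over the particles.

Dividing one term of this average by the true ratio gives $W_i=(\pi_i/\pi_{i-1})(X_{i-1})$. Clipping $W_i$ to $[8/9,9/8]$ changes it only with negligible probability, and the clipped variable has mean $1$ up to negligible error. For $i<j$, the clipped $W_i$ and $W_j$ have negligible covariance. Indeed, after reweighting $X_{i-1}$ by $W_i$, Proposition 1 still applies, so the law of $X_i$ changes only negligibly.

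Let $\epsilon_i$ be the relative error of the $i$th clipped average. It follows that

$$\mathbb E\Big(\sum_i\epsilon_i\Big)^2\lesssim\frac PK,\qquad\mathbb E\sum_i\epsilon_i^2\lesssim\frac PK .$$

Since $|\log(1+\epsilon_i)-\epsilon_i|\le\epsilon_i^2$, the product of the averages estimates $Z_P/Z_0$ to relative error $\varepsilon/5$ with probability at least $0.9$.

The ratio $Z/Z_P$ is $\exp(1)$ times the mean of (7), which the same particles estimate to relative error $\varepsilon/5$. Finally, $Z_0$ is the $n$th power of a one-dimensional integral. Importance sampling with $O(n^2/\varepsilon^2)$ Laplace variables estimates that integral to relative error $\varepsilon/(10n)$. Each of these two estimates succeeds with probability at least $0.95$. Multiplying the three factors proves the theorem. ∎

## 6 Conclusion

Tree-structured Gaussian samples, corrected one edge at a time, suffice to sample every polynomially bounded MRF with convex difference potentials from a strictly feasible point. The expected cost is $\tilde O(m^{3/2})$ exact real operations. It improves to $\tilde O(m\sqrt n)$ when at most $\sqrt{mn}$ edges are soft, which includes the case of linear extensions.

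The bound is not nearly linear, so specialized methods remain faster for GMRFs. We have not analyzed finite-precision arithmetic or run experiments. Two factors of $\sqrt n$ arise in different places: the length of the annealing schedule, and the cost of its last stages. A nearly linear sampler of this kind would have to remove both.

## References

[1] Y. Liu, O. Kosut, and A. S. Willsky, "Sampling GMRFs by subgraph correction," *NIPS Workshop on Perturbations, Optimization, and Statistics*, 2012.

[2] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, "Efficient sampling for Gaussian graphical models via spectral sparsification," *COLT*, 2015.

[3] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, github.com/openai/math, 2026.

[4] L. Liu and S. Chewi, "A proximal gradient algorithm for composite log-concave sampling," arXiv:2605.12461, 2026.

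[5] Y. Kook and S. S. Vempala, "A unified complexity bound for logconcave sampling," arXiv:2606.12694, 2026.

[6] Y. P. Liu, R. Peng, A. Stepin, and C. Tang, "Near-optimal oracle bounds for isotropic rounding," arXiv:2610.06706, 2026.

[7] Y. T. Lee and S. S. Vempala, "Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation," *STOC*, 2018.

[8] K. Gatmiry, J. Kelner, and S. S. Vempala, "Sampling polytopes with Riemannian HMC: Faster mixing via the Lewis weights barrier," *COLT*, 2024.

[9] R. Bubley and M. Dyer, "Faster random generation of linear extensions," *Discrete Mathematics*, vol. 201, 1999.

[10] M. Huber, "Fast perfect sampling from linear extensions," *Discrete Mathematics*, vol. 306, 2006.

[11] J. Banks, S. Garrabrant, M. Huber, and A. Perizzolo, "Using TPA to count linear extensions," *Journal of Discrete Algorithms*, vol. 51, 2018.

[12] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm," *Physical Review D*, vol. 38, 1988.

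[13] A. Pakman and L. Paninski, "Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians," *Journal of Computational and Graphical Statistics*, vol. 23, 2014.

[14] J. Lu and L. Wang, "On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms," *Annals of Applied Probability*, vol. 32, 2022.

[15] A. Eberle and F. Lörler, "Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary," preprint, 2024.

[16] J. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu, "A simple, combinatorial algorithm for solving SDD systems in nearly-linear time," *STOC*, 2013.

[17] Y. Kook and S. S. Vempala, "Gaussian cooling and Dikin walks: The interior-point method for logconcave sampling," *COLT*, 2024.

[18] I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai, *Ergodic Theory*, ch. 6. Springer, 1982.

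[19] R. P. Stanley, "Two poset polytopes," *Discrete & Computational Geometry*, vol. 1, 1986.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems," *Journal of Functional Analysis*, vol. 22, 1976.

[21] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[22] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," *High Dimensional Probability VII*, 2016.

[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[24] A. V. Kolesnikov and E. Milman, "Brascamp-Lieb-type inequalities on weighted Riemannian manifolds with boundary," *Journal of Geometric Analysis*, vol. 27, 2017.

[25] D. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM Journal on Computing*, vol. 40, 2011.

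[26] M. Elkin, Y. Emek, D. Spielman, and S.-H. Teng, "Lower-stretch spanning trees," *SIAM Journal on Computing*, vol. 38, 2008.
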